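# Reinforcement learning need not find dominant strategies

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C72, C73, D83, L41

*Keywords:* Q-learning, stochastic stability, dominant strategies, collusion

**Abstract.** I study memoryless, undiscounted Q-learners who experiment uniformly at random, in the limit as experimentation vanishes. In a prisoner's dilemma such players are known to learn the dominant action. This extends to any number of players if dominated actions never hurt a player who uses her dominant one. Without that condition it can fail completely. I construct a game with seventeen players and two actions, one of them strictly dominant, in which the dominant profile has limiting frequency zero for every sufficiently small common learning rate. The players instead take turns cooperating.

## 1. Introduction

The least one might expect of a learning algorithm is that it finds an action that is strictly best whatever the other players do. I show that Q-learning can fail this test under conditions that seem favorable to it. The players have no memory of past actions and put no weight on future payoffs. Payoffs are deterministic, learning is slow, and experiments are rare, independent and uniform.

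Dolgopolov (2024) proves that two such "greedy" learners defect in a prisoner's dilemma. His argument rests on a *central state*, a state that can be reached from everywhere by least-cost transitions. He suggests that central states are common in dominance-solvable games, and he identifies the lack of a dominant-strategy equilibrium as the obstacle to further results. This raises the question of whether dominance is really what makes greedy learners defect.

Dominance alone is not enough. Theorem 1 shows that the dominant profile is learned, for any number of players and any learning rate, if cooperation never harms a defector. Theorem 2, the main result, gives a seventeen-player game with strictly dominant actions in which slow learners almost never play the dominant profile. This game has no central state. It has the same better replies as games covered by Theorem 1, so no condition on better replies can separate the two cases.

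The mechanism is as follows. A player who stops cooperating while others still cooperate retains a favorable estimate of cooperation. When the last cooperator leaves, players with such estimates are disappointed and return together. Each return uses up some of these estimates, which is why cooperation unravels in a prisoner's dilemma. In the game below, the return of one group forces another group to cooperate and to acquire fresh estimates. The difficulty is to make this renewal survive every order of experiments, including experiments during the transitions.

## 2. Literature

Waltman and Kaymak (2007) and Dolgopolov (2024) study Q-learning with vanishing experimentation in a prisoner's dilemma. Cooperation can survive there under logit experimentation with fast learning, but not under the greedy rule. Xu and Zhao (2026) extend the latter conclusion to symmetric two-player Bertrand-style games with discounting. They interpret collusion under uniform experimentation as a transient. Theorem 2 shows that it can be permanent.

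With a fixed rate of experimentation, cooperation arises in continuous-time approximations of greedy Q-learning (Wunder et al., 2010; Banchio and Mantegazza, 2022). I consider the exact Markov chain and let experimentation vanish. Other adaptive rules can also sustain dominated play, for instance through evolving aspirations (Karandikar et al., 1998) or cycles among undominated strategies (Hofbauer and Sandholm, 2011).

On the positive side, rules designed for the purpose reach equilibrium in weakly acyclic games (Marden et al., 2009; Arslan and Yüksel, 2017). Nisan and Zerah (2026) identify a large class of algorithms that eliminate dominated actions, and attribute the failure of Q-learning to do so to its foresight. The learners below have none.

Three ideas are borrowed. Watching the Q-values of a player who does not experiment comes from Dolgopolov (2024, Lemma 4) and Xu and Zhao (2026). The joint return to cooperation is related to the "coupling" of Banchio and Mantegazza and the "bilateral rebound" of Xu and Zhao. Proposition 1 is a variant of the cost comparisons of Freidlin and Wentzell (1984), Young (1993) and Ellison (2000).

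Section 3 defines the process and Section 4 gives the general results. Section 5 contains the main theorem, and Section 6 discusses its scope. The longer proofs are in Appendix A.

## 3. Preliminaries

Consider a finite game with payoff functions $\pi_i$. A state $g$ specifies a Q-value for every action of every player. It also specifies, for each player, an action *on path*, which has a maximal Q-value.

Let $\alpha\in(0,1]$ be the learning rate. As in Dolgopolov (2024), Q-values lie on a finite grid that contains all payoffs, and each Q-value lies between the lowest and highest payoffs of its action. Consecutive grid points are at most $\alpha^2$ apart.

### 3.1. Unperturbed dynamics

Without experimentation, everyone takes the action on path. A player who takes an action with value $Q$ and receives $\pi$ replaces that value by

$$(1-\alpha)Q+\alpha\pi, \tag{1}$$

rounded to the grid in the direction of $\pi$. Her other values do not change. She keeps her action on path unless another action now has a strictly higher value. In that case she *switches* to a maximizer, chosen by a fixed order.

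A state is *absorbing* exactly when all on-path values equal the payoffs of the on-path profile.

### 3.2. Perturbed dynamics

In every period, each player independently draws a uniformly random action with probability $\varepsilon$. Otherwise she takes her action on path. Updating is as above. An *experiment* is the use of an off-path action by one player in one period.

Let $\mu_\varepsilon$ be any stationary distribution. I hold $\alpha$ and the grid fixed and let $\varepsilon\to0$.

An *episode* starts at an absorbing state with a period in which someone experiments, and ends at the next absorbing state. Its *cost* $k\ge1$ is the number of experiments it contains. The *excess* of a sequence of episodes is the sum of their values of $k-1$. Thus isolated experiments add nothing to the excess.

## 4. General results

### 4.1. Recurrent classes (unperturbed process)

**Lemma 1.** *A player whose experiments, if any, all lower the Q-value tried makes only finitely many switches and experiments. Hence the unperturbed process is absorbed in finite time.*

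*Proof.* The sum of her off-path values falls at every switch and every such experiment. It is otherwise constant, and it takes finitely many values. Once all switches and experiments stop, the on-path values reach their payoffs in finitely many periods. □

The tie-breaking convention is used here. With random tie-breaking there can be other recurrent classes (Xu and Zhao, 2026).

### 4.2. Stochastically stable states (perturbed process)

**Proposition 1.** *Let $B_0\subseteq\dots\subseteq B_J$ be sets of absorbing states. Suppose that:*

*(i) an episode of cost $k$ from $B_j$ ends in $B_{j+k-1}$ whenever $j+k-1\le J$;*

*(ii) $B_0$ can be reached with excess zero from every state in $B_J$;*

*(iii) $B_0$ can be reached with excess at most $e$ from every absorbing state.*

*Then the non-absorbing states and the states in $B_J\setminus B_0$ have stationary probability $O(\varepsilon)$. The absorbing states outside $B_J$ have stationary probability $O(\varepsilon^{J+1-e})$.*

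A first application identifies the feature of a prisoner's dilemma that makes dominance effective.

**Theorem 1.** *Suppose that each player $i$ has a strictly dominant action $N_i$. Suppose also that her payoff from $N_i$ never rises when another player $j$ changes to $N_j$. Then, for every learning rate, the dominant profile is played with stationary probability $1-O(\varepsilon)$.*

*Proof.* I first show that for every group $G$ of players and every absorbing state, isolated experiments by members of $G$ can lead to an absorbing state in which all of $G$ play their dominant actions. The proof is by induction on the size of $G$.

Move to a closed communicating class of these transitions. By Lemma 1, players outside $G$ never switch within it. Fix $j\in G$, and let $v$ be her payoff when all of $G$ play their dominant actions against these outsiders.

Every use of $N_j$ pays at least $v$. The minimum of $v$ and the Q-value of $N_j$ therefore never falls. If it were below $v$, an experiment with $N_j$ would raise it, which is impossible in a closed communicating class. So the Q-value of $N_j$ is at least $v$ throughout the class.

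By induction, the class contains a state in which the other members of $G$ play their dominant actions. Player $j$ earns her highest Q-value there, hence at least $v$. Only $N_j$ pays that much, which completes the induction.

Now take $G$ to be all players. At the dominant profile, isolated experiments cause no switch, because they never lower another player's payoff. They can therefore bring every Q-value to its payoff against the dominant profile. Episodes of cost one return to the resulting state. Apply Proposition 1 with this state as $B_0$ and $J=e=0$. □

## 5. A rotating cartel

Every player has two actions, $N$ (defect) and $C$ (cooperate). Payoffs are written as pairs, with the payoff to $N$ first. Put

$$\theta=10^{-3},\qquad \gamma=10^{-5},\qquad L=10^4.$$

Three further constants are chosen in this order: a small $\zeta>0$, a large $M$, and a small $\kappa>0$. None depends on $\alpha$ or $\varepsilon$.

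Fifteen players form five *teams* of three, indexed modulo 5. The members of each team have ranks $m=1,2,3$. The other two players are the *starter* and the *dummy*.

For a member of team $r$, let $n_j$ be the number of cooperators in team $r+j$, not counting herself. When the starter defects, her payoffs are given by the table. A dot allows any value, and the rows are mutually exclusive.

| Row | $n_{-2}$ | $n_{-1}$ | $n_0$ | $n_1$ | $n_2$ | $N$ | $C$ |
|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 | $-1$ | $-1-\gamma$ |
| 2 | 0 | 0 | ≥1 | ≤1 | 0 | $\gamma$ | $0$ |
| 3 | 0 | 0 | 0 | ≥1 | 0 | $-\theta+2\zeta$ | $-\theta-\zeta$ |
| 4 | 0 | ≥2 | 0 | 0 | 0 | $-2$ | $-2-\gamma$ |
| 5 | 0 | ≥2 | ≥1 | ≤2 | 0 | $2\gamma$ | $\gamma$ |
| 6 | 0 | 0 | ≥1 | ≥2 | ≤2 | $M^m+1$ | $M^m$ |
| 7 | ≥2 | ≥2 | 0 | 0 | 0 | $-L$ | $-L-\gamma$ |
| 8 | ≥2 | ≥2 | 1 | 0 | 0 | $10$ | $-L-\gamma$ |
| 9 | ≥1 | · | 2 | · | 0 | $10$ | $1$ |
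| 10 | 0 | ≥2 | · | 3 | · | $-\theta$ | $-\theta-\zeta$ |
| 11 | · | 3 | · | 0 | ≥2 | $-3$ | $-4$ |
| 12 | otherwise | | | | | $10$ | $-10$ |

When the starter cooperates, members of team $0$ receive $(\gamma,0)$, members of team $-1$ receive $(-\theta+2\zeta,-\theta-\zeta)$, and the other team members receive $(10,-10)$.

The dummy always receives $(1,0)$. The starter receives $(-1,-2)$ if the dummy cooperates. Otherwise she receives $(1,0)$ if the cooperating team members form a nonempty subset of one team, and $(\kappa,0)$ if they do not.

In every case $N$ is strictly dominant.

**Theorem 2.** *The constants can be chosen so that, for some $c>0$ and every sufficiently small common learning rate $\alpha$, the following hold as $\varepsilon\to0$.*

*(i) The dominant profile is played with stationary probability $O(\varepsilon)$. The absorbing states with this profile on path have stationary probability $O(\varepsilon^{c/\alpha})$.*

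*(ii) Each of the fifteen team members plays her strictly dominated action with stationary probability bounded away from zero.*

*(iii) There is no central state: no absorbing state can be reached from all others with excess zero.*

Write $x$ and $y$ for a player's Q-values of $N$ and $C$. Given a current team $T=r$, write $P=r-1$ for its predecessor and $S=r+1$ for its successor. The remaining teams are $U=r+2$ and $W=r-2$.

**Definition 1.** An absorbing state is an *$\eta$-cartel state of team $r$* if its cooperators form a nonempty subset of $T$ and each defecting team member has $y$ within $\eta$ of the following interval:

| $T$ | $P$ | $S$ | $U,W$ |
|---|---|---|---|
| $[-\theta/10,\ \gamma/2]$ | $[-10,\ -\theta+\zeta]$ | $[-10,\ -2-\gamma]$ | $[-10,\ 2]$ |

In addition, at least two members of $P$ must have $y\ge-\theta-\zeta-\eta$.

The cooperators in $T$ eventually learn to defect, and four things then happen.

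1. Universal defection disappoints two members of $P$, who return to $C$ together (rows 1–2).
2. Their return has the same effect on $T$ (rows 4–5).
3. The two teams together force all of $S$ to cooperate (rows 7–9).
4. The cooperators in $P$ hold on for a long time, because row 6 has inflated their estimates. Meanwhile rows 10–11 prepare $T$ and $U$ for their next roles.

The next proposition says that breaking this cycle requires an excess of order $1/\alpha$.

**Proposition 2.** *For small $\zeta$ and large $M$ there are $\delta,K,\alpha_0>0$, independent of $\kappa\in(0,1)$, with the following property. Let $\alpha<\alpha_0$ and $\eta'=\eta+K\alpha(k-1)\le\delta$. Every episode of cost $k$ from an $\eta$-cartel state of team $r$ ends in one of two ways.*

*(a) It ends in an $\eta'$-cartel state of team $r$, and the initial defectors still defect. If $k=1$, they play $C$ during the episode only as its single experiment.*

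*(b) It ends in an $\eta'$-cartel state of team $r+1$. All three members of that team cooperate and have $x\le-2$.*

The starter and the dummy make the cartel cheaper to enter than to leave.

**Lemma 2.** *Fix $\kappa$ and let $\alpha$ be small.*

*(i) From every $\delta$-cartel state, a $0$-cartel state can be reached with excess zero.*

*(ii) From every $0$-cartel state, alternative (b) can be brought about with excess zero.*

*(iii) From every absorbing state, a $0$-cartel state can be reached with excess at most $\kappa/\alpha+K'$, where $K'$ does not depend on $\alpha$.*

*Proof of Theorem 2.* Choose $\kappa=\delta/(4K)$. Let $B_j$ be the set of $K\alpha j$-cartel states, for $j\le J=\lfloor\delta/(K\alpha)\rfloor$. Proposition 2 and Lemma 2 verify the hypotheses of Proposition 1. For small $\alpha$ they give $J+1-e\ge\delta/(2K\alpha)$. Every cartel state has a cooperator, so (i) follows.

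Some state in $B_0$ has stationary probability bounded below. By inequality (2) in the appendix, so does every state reachable from it with excess zero. Repeated use of Lemma 2(ii) gives (ii).

Finally, $B_0$ is closed under episodes of cost one. So is the state in which everyone defects and every Q-value equals its payoff against universal defection. This proves (iii). □

## 6. Discussion

### 6.1. Collusion and implementation

The cartel is profitable. Team members earn more than 3 on average in every cartel state, compared with $-1$ in equilibrium. No player conditions on the history of play or anticipates a reward.

Theorem 2 also limits what a designer can infer from strategy-proofness. Strictly dominant actions do not ensure that these algorithms implement the intended outcome. A stronger property does, in the spirit of Li (2017). If the worst payoff of an action exceeds the best payoff of every alternative, that action is on path in every state.

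### 6.2. Scope

The game is a deliberate construction, not a market model, and I do not claim that seventeen players are necessary. Theorem 2 concerns a common small learning rate, no discounting, and the grid and tie-breaking rule of Section 3. Experimentation vanishes while the learning rate stays fixed. The theorem does not settle whether slow learners always solve two-player games that need several rounds of elimination.

## 7. Conclusion

Greedy Q-learners defect in a prisoner's dilemma because of both the incentives and the externalities of that game. With enough players, the same ordinal incentives and different externalities can make slow learners avoid the dominant profile almost all the time. A general guarantee against algorithmic collusion must therefore restrict how players affect one another, as well as what each player gains from deviating.

## Appendix A. Remaining proofs

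### Proof of Proposition 1

By Lemma 1, the process is absorbed after a bounded number of periods without experiments. Thus non-absorbing states have probability $O(\varepsilon)$. From an absorbing state, an episode of cost at least $k$ occurs with probability $O(\varepsilon^k)$. Any specified episode of cost $k$ has probability of exact order $\varepsilon^k$.

The restriction of $\mu_\varepsilon$ to absorbing states is invariant for the chain observed on those states. If an episode of cost $k$ leads from $g$ to $g'\ne g$, balancing the flows at $g'$ gives

$$\varepsilon^{k-1}\mu_\varepsilon(g)=O(\mu_\varepsilon(g')). \tag{2}$$

Put $B_{-1}=\emptyset$. Suppose that $\mu_\varepsilon(B_l\setminus B_{l-1})=O(\varepsilon^l)$ for all $l\le j$, which is trivial for $j=0$. By (i), leaving $B_j$ from $B_l$ costs at least $j-l+2$. The flow out of $B_j$ is therefore $O(\varepsilon^{j+2})$.

If $g\notin B_j$ reaches $B_j$ with excess $f$, then (2) bounds the flow into $B_j$ below by a constant times $\varepsilon^{f+1}\mu_\varepsilon(g)$. Hence $\mu_\varepsilon(g)=O(\varepsilon^{j+1-f})$. Taking $f=0$ and using (ii) continues the induction. Taking $j=J$ and using (iii) finishes the proof. □

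### Conventions for the proof of Proposition 2

The constant $K$ will depend only on $\zeta$ and $M$. If no $\delta$ and $\alpha_0$ worked, there would be counterexamples along which $\alpha$, $\eta$ and $\alpha k$ tend to zero, with $\kappa$ possibly varying. I fix such a sequence and show that the conclusion eventually holds along it.

A period is *regular* if nobody experiments. Extend the episode forever by regular periods. One unit of *time* is $1/\alpha$ periods. A set of $o(1/\alpha)$ periods is *negligible*, and its total effect on any Q-value is $o(1)$. Put $R=\sqrt{k/\alpha}$, so that $k=o(R)$ and $R=o(1/\alpha)$. Constants in terms $O(\zeta)$ do not depend on $M$.

For each player put $d=(x-y)/\alpha$. When she receives $\pi$, the change in $d$ is $\pi-x+o(1)$ if she played $N$, and $y-\pi+o(1)$ if she played $C$. In regular periods $\min(x,y)$ never rises, and $y$ changes only when $y\ge x$.

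The *$\ell$-depth* of a team is the $\ell$-th largest of its three numbers $(-d)^+$. When it is positive, at least $\ell$ members have $C$ on path.

The following lemma shows that disappointed teammates cannot keep trying $C$ without soon doing so together.

**Lemma 3.** *Let $\ell\in\{2,3\}$, $v'<v<x_0\le v''$, $y_0<v''$ and $\Delta>0$ be constants. Put $\Gamma=x_0-v$ and assume*

$$\max\{v-v',\ v''-x_0,\ \Delta\}\le\Gamma/200.$$

*Consider a team and an interval whose periods, with negligibly many exceptions, are regular and of two kinds:*

- *idle periods, in which all three members defect and receive $v$;*
- *attempts, in which between $1$ and $\ell-1$ members cooperate and receive $v'$, while the others receive $v''$.*

*Suppose that initially all members have $x\ge v$ and $y\le\min\{x+o(1),y_0\}$. Suppose also that $\ell$ designated members initially have $x\ge x_0$ and $x-y\le\Delta$. Then the interval lasts at most $8\Delta/\Gamma$ units of time, and the designated members keep $x\ge x_0-4\Delta$.*

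*Proof.* Throughout the interval $x\ge v-o(1)$ and $y<v''$, so no defector switches during an attempt. An attempt directly after an idle period returns every cooperator to $N$. Indeed, she had $y\le x$ before these two periods, and they move $x$ toward $v$ and $y$ toward $v'<v$.

The sum of the three numbers $(-d)^+$ is $o(1/\alpha)$ initially and $O(1)$ after an idle period. An exceptional period raises it by $O(1)$. An attempt raises each cooperator's $d$ by at least $(v-v')/2$. It follows that $d\ge-o(1/\alpha)$ throughout, and that only negligibly many attempts do not directly follow an idle period.

Take an initial part of the interval on which the designated members have $x\ge x_0-4\Delta$. Let it contain $I$ idle periods, hence at most $I+o(1/\alpha)$ attempts. Some designated member cooperates in at most two thirds of these attempts. Since

$$(\Gamma-4\Delta)-(v''-x_0+4\Delta)-\tfrac23(v''-v')>0.28\,\Gamma,$$

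her $d$ falls by at least $0.28\,\Gamma I-o(1/\alpha)$. Thus $\alpha I<3.6\Delta/\Gamma$.

Every designated member then has $x\ge x_0-\Gamma\alpha I-o(1)>x_0-3.7\Delta$. The bound $x_0-4\Delta$ is therefore never reached, and the estimate applies to the whole interval. Its duration is at most $2\alpha I+o(1)$. □

### Proof of Proposition 2

Let $n_P,n_T,n_S$ count the members of the three teams who have $C$ on path. Let $\sigma$ be the 2-depth of $P$. Let $\lambda$ be the smallest $d$ in $P$, and let $D$ be the smallest $d$ in $T$.

The *first phase* lasts until $\sigma\ge R$, possibly forever. I analyze it up to the first violation of these bounds:

- members of $P$ have $-2\theta\le x\le0$ and $y\le-\theta+1.1\zeta$;
- members of $T$ have $x\le2\gamma$ and $\max(x,y)\ge-2$;
- all other players have $N$ on path.

Steps 2 and 4 establish the bounds with room to spare, so no violation occurs.

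**Step 1: cooperation in $P$ is costly to reverse.** Regular periods in the first phase have four types. Their effects follow from the payoff table and the bounds above.

| Type | Profile | Effect |
|---|---|---|
| I | $n_P=n_T=0$ | $D$ falls by at most $1.1$; $\lambda$ falls by between $0.9$ and $1.1$ |
| II | $n_P=1$ | $D$ rises by at least $7.9$; $\lambda$ rises by at most $1.1$ |
| III | $n_P\ge2$ | $D$ falls by at most $2.1$; $\lambda$ falls; $\sigma$ rises by at least $\theta/2$ |
| IV | $n_P=0$, $n_T\ge1$ | $D$ falls by at most $2.1$ |

Before a period of type I, II or IV we have $\sigma=0$. So $\sigma$ falls only when someone experiments, and type III occurs $O(R)$ times. Define

$$\Psi=D+\frac{12\sigma}{\theta}-3\max\{\lambda,-2\},\qquad 
\Theta=\Big(-D-\frac{12\sigma}{\theta}-K_1\lambda^+-2\Big)^+,$$

where $K_1\zeta/3$ exceeds the range of all payoffs.

The quantity $\Psi$ rises in type I, and rises by at least 3 in types II and III. Type IV requires $\Psi\le0$. Hence $\Psi^+$ never falls in a regular period.

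The quantity $\Theta$ never rises in a regular period. It is zero after type I. In types II and III it falls by at least $\min\{\Theta,1\}$. In type IV, row 3 implies that either $\lambda$ rises by at least $\zeta/3$ or $\alpha\lambda\ge\zeta/2$ afterwards. The first case offsets the fall in $D$, and the second gives $\Theta=0$.

Both $\Psi^+$ and $\Theta$ vanish after the first period of the episode, because initially $\alpha\lambda\ge\zeta-\eta$ and $D\le0$. Each later experiment changes them by $O(1)$.

A period of type II or III either starts with $\Theta>0$, which can happen $O(k-1)$ times, or starts with $\Psi\ge-2$. In the second case it raises $\Psi^+$ by at least 1. At every date of the first phase, therefore,

$$\#\{\text{periods of types II and III so far}\}\le\Psi^++O(k-1),\qquad \Theta=O(k-1). \tag{3}$$

**Step 2: the first phase before $\Psi$ reaches $R$.** By (3), all periods outside types I and IV are negligible. At date $t$, let $Z$ be the sum of $\alpha(1-\alpha)^{t-1-s}$ over the periods $s<t$ of type I. By (1), every member of $P$ has

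$$x=-\theta+2\zeta-(1-\theta+2\zeta)Z+o(1).$$

Her $y$ has changed by $o(1)$, and $x\ge y-o(1)$. Two members have $y\ge-\theta-\zeta-o(1)$, so $Z\le4\zeta$. In particular, type I occupies at most $11\zeta$ of any unit interval of time.

Consequently $U$ and $W$ keep $x\ge10-O(\zeta)$, and the starter keeps $x\ge1-O(\zeta)$. Members of $S$ keep $x\ge-2-o(1)>y$.

Members of $T$ keep $x\le\gamma+o(1)$, $y\le\gamma/2+o(1)$ and $\max(x,y)\ge-1-\gamma-o(1)$. While one of them defects, her $x$ can fall by at most $4(1+\gamma)\zeta+o(1)$ below any earlier value. Thus a member with $x-y\ge5\zeta$ keeps $N$ on path for the rest of this step. This covers the initial defectors in $T$.

Let $E$ be the second smallest of the numbers $d^+$ in $T$. If there is initially one cooperator, then $\alpha E>5\zeta$ from the start. Otherwise consider the time before $\alpha E$ first reaches $5\zeta$.

A type IV period with $n_T=1$ raises $E$ by at least $\gamma/3$. One with $n_T\ge2$ starts from $E=0$. A type I period lowers $E$ by at most $1.1$. Hence periods with a lone cooperator occupy $O(\zeta)$ of any unit interval.

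Outside these periods, type I periods and a negligible set, all members of $T$ receive nonnegative payoffs. Their on-path values start nonnegative, so (1) gives $\max(x,y)\ge-O(\zeta)>-\theta/20$. The $y$ of every initial cooperator therefore stays above $-\theta/20-o(1)$ until $\alpha E$ reaches $5\zeta$. From that date two members keep $N$ on path. In all cases,

$$\text{two members of }T\text{ keep }y\ge-\theta/10-o(1). \tag{4}$$

**Step 3: episodes that end in the first phase.** The bounds of the first phase exclude absorbing states of types I–III. The final state thus has type IV and $\Psi\le0$. Since $\Psi^+$ can fall by only $O(k)$ in total, it never reached $R$. Step 2 therefore covers the whole episode.

By (3), each initial defector plays $C$ in $O(k-1)$ periods after the first. If $k=1$, an experiment with $C$ in the first period moves $y$ toward a payoff inside its interval in Definition 1. For a member of $P$ that payoff is $-\theta-\zeta$, so the additional requirement on $P$ is also preserved. If $k\ge2$, the effect of the first period is itself $O(\alpha(k-1))$.

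An initial cooperator who ends as a defector has $-\theta/20-o(1)\le y\le o(1)$ by Step 2. Here we use that, if $\alpha E$ reaches $5\zeta$, the remaining third member must be the final cooperator. This proves (a), for a suitable $K$.

**Step 4: two members of $P$ cooperate.** Suppose $\Psi$ reaches $R$ during the first phase. It stays above 6 for the rest of the phase. This excludes type IV, and it implies $D>0$ in every period of type II.

Lemma 3 therefore applies to $P$ with

$$\ell=2,\quad (v',v,v'')=(-1-\gamma,-1,\gamma),\quad x_0=-\theta-2\zeta,\quad\Delta=4\zeta.$$

The first phase ends within time $O(\zeta)$. Meanwhile every Q-value changes by $O(\zeta)$, no $y$ in $P$ rises by more than $o(1)$, and the values $y$ in $T$ change by $o(1)$. Members of $S$ receive at least $-1$ outside a negligible set. Thus the bounds of the first phase and (4) persist.

Whenever the first phase ends, with or without this step, we have $\lambda<0$ and $\sigma=O(R)$. The bound on $\Theta$ in (3) then gives $y\le x+o(1)$ for every member of $T$.

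The remaining steps take bounded time until $P$ stops cooperating. The starter's regular payoffs are positive, so her $x$ stays bounded away from zero, uniformly in $\kappa$. As her $y\le0$, she keeps $N$ on path.

**Step 5: two members of $T$ cooperate.** Continue until the 2-depth of $T$ reaches $R$. The two members of $P$ with $-d\ge R$ have $x<-\theta/2$ and receive at least zero in regular periods. The $o(R)$ experiments cannot make them switch.

Each regular period with $n_T\ge2$ raises the 2-depth of $T$ by at least $\gamma/3$, and only experiments lower it. Such periods are therefore negligible. By (4) and rows 4–5, Lemma 3 applies to $T$ with

$$\ell=2,\quad(v',v,v'')=(-2-\gamma,-2,2\gamma),\quad x_0=-0.11\theta,\quad\Delta=0.13\theta.$$

This step takes less than $\theta$ units of time. The two members in (4) keep $x,y\ge-0.7\theta$, and the third keeps $x,y\ge-2-o(1)$. Members of $S$ receive 10 outside a negligible set. Members of $U$ and $W$ keep $x>9$. So these three teams keep $N$ on path.

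**Step 6: all of $S$ cooperate.** Continue until the 3-depth of $S$ reaches $R$. Its members start with $x-y\ge\gamma-o(1)$. None of them switches during the first $\tau=\gamma/(2L)$ units of time. In that time, rows 5–6 give the two established cooperators in each of $T$ and $P$ leads $y-x$ bounded away from zero.

Each regular period with $n_S=3$ raises the 3-depth by at least 2, so these periods are negligible. The leads in $T$ and $P$ therefore persist. Teams $U$ and $W$ receive 10 outside a negligible set. By rows 7–9, Lemma 3 applies to $S$ with

$$\ell=3,\quad(v',v,v'')=(-L-\gamma,-L,10),\quad x_0=-3,\quad\Delta=21.$$

The step lasts between $\tau$ and $0.02$ units of time. At its end, all members of $S$ cooperate and have $x\le-2-\gamma+o(1)$. For large $M$, each cooperator of rank $m$ in $P$ has

$$\tau M^m/2\le y\le M^m+1,\qquad -1\le x\le1.$$

If $P$ has a defector, she has $x>10$ and $y\le1$.

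**Step 7: the turn passes.** As long as $n_P\ge1$, row 9 keeps all of $S$ at $C$, and row 12 applies to $P$ and $W$. This is true whatever $T$ and $U$ do.

A cooperator of rank $m$ in $P$ switches at time $m\log M+O(1)$, where the error bound does not depend on $M$. Within $O(k)$ further periods she is on $N$ for good. There are at least two such cooperators, and their ranks differ. Thus a stretch with $n_P\ge2$ is followed by one with $n_P=1$, and each lasts at least $\log M-O(1)$.

In the first stretch, rows 10–11 apply to $T$ and $U$. If a player's payoffs are at most $b$, each regular period multiplies $(x-b)^++(y-b)^+$ by at most $1-\alpha/2$. For large $M$, both values of every member of $T$ therefore end below $-\theta+\zeta/2$. Both values of every member of $U$ end below $-2.5$.

In the second stretch, row 12 applies to both teams. Their values $x$ are at least $-3-o(1)$, so all their members move to $N$ and reach $x>9$. Their values $y$ rise by at most $o(1)$.

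Throughout both stretches, the two members of $T$ in (4) keep $x\ge-\theta-o(1)$. They consequently keep $y\ge-\theta-o(1)$.

Finally $n_P=0$. Team $S$ now receives $0$ from $C$. Teams $T$ and $U$ receive $-\theta+2\zeta$ and $-2$ from $N$, and teams $P$ and $W$ receive 10. Every player's payoff exceeds her off-path value by a margin bounded away from zero. The process is absorbed at this profile.

It remains to check Definition 1 for team $r+1$. The old teams $T,U,W,P$ take the roles $P,S,U,W$, respectively. The bounds just obtained give, with room to spare, all requirements on the new $P$ and the upper bound for the new $S$. A member of the old $U$ or $P$ who ever had $C$ on path ends with $y\in[-4,1]$. For the remaining members of the old $U,W,P$, only their own experiments changed $y$, and the accounting of Step 3 applies. This proves (b). □

### Proof of Lemma 2

Call a defecting team member *calibrated* if her $y$ equals her payoff from $C$ against the on-path profile. If the cooperators at an absorbing state form a nonempty subset of one team and all defecting team members are calibrated, the state is a $0$-cartel state.

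(i) Let uncalibrated defectors experiment one at a time. Under alternative (a), the set of cooperators can only shrink, and no defector's $y$ is affected by another's experiment. So either calibration is completed or (b) occurs. After (b), every player has a lead bounded away from zero. Calibration can then be completed without any switch.

(ii) While there are several cooperators, fix one of them and let the others experiment one at a time. By Lemma 1 the fixed player switches finitely often. If she defects at an absorbing state, the number of cooperators has fallen. If she eventually stays at $C$, the others learn to defect, since $\gamma>0$.

Unless (b) occurs first, this leads to a lone cooperator. Let her experiment until she switches. Under (a), nobody else would cooperate in this last episode, so she would keep receiving $-1$ and never return to $C$. A cartel state needs a cooperator, so (b) must occur.

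(iii) As long as the starter defects, use isolated experiments of two kinds. A defecting team member tries $C$ if this lowers her $y$. The starter tries $C$ if her $y$ is negative. By Lemma 1, and because the starter's $y$ only rises, this procedure ends. There are three cases.

*Case 1: the starter defects and the cooperators form a nonempty subset of a team $r$.* All defectors have $x-y\ge3\zeta$. For a bounded number of periods, play the profile in which exactly teams $r-2$ and $r-1$ cooperate. By row 7, enough such periods give each original cooperator a lead larger than any one-period change in a Q-value.

This has bounded excess and changes all values by $O(\alpha)$, so the process returns to the original profile. Isolated experiments now calibrate all defectors without a switch.

*Case 2: the starter defects and the profile is of another form.* She has $x=\kappa$ and $y=0$. Let the dummy cooperate until the starter switches, which takes at most $\kappa/\alpha+1$ periods. The starter then receives zero and stays at $C$. This leads to Case 3.

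*Case 3: the starter cooperates.* Team members' payoffs no longer depend on one another. Isolated experiments make all of them defect and calibrate them. Let the starter then experiment until she switches, which happens because $\kappa>0$. These experiments cause no other switch.

With $T$ equal to team 0, the values $(x,y)$ are now within $O(\alpha)$ of $(\gamma,0)$ in $T$, of $(-\theta+2\zeta,-\theta-\zeta)$ in $P$, and of $(10,-10)$ in the other teams. Hence $\Psi\ge(\gamma-9\zeta)/\alpha-O(1)$, and (4) holds.

Make no further experiments. The starter stays at $N$ because her payoffs are positive. Steps 4–7 apply and end in a $0$-cartel state of team 1. □
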